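# When Does Data Regularization Prevent Overfitting? Sharp Phase Transitions for Layer-Wise Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-guided data selection trains on a large general pool and lets a small target set decide which examples enter each update. Hu et al. (2026) proposed that the pool thereby regularizes the target objective, and that giving each of $P$ parameter groups its own subset relaxes this regularizer gradually. Their theory uses fresh target data, whereas practice reuses a few examples for thousands of steps. We show that under reuse the regularizer disappears at a sharp threshold.

For smooth losses, we determine the exact worst-case **overfitting exponent** $\lambda$. If $\lambda<0$, every selection rule has generalization gap $\widetilde O(\sqrt{P/N})$ on $N$ target examples, in any dimension. If $\lambda>0$, the gap of the standard top-$k$ rule can grow at exponential rate $\lambda$ until it matches that of training on the target set alone. For convex pools, the exponent is zero with one group and positive with two.

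For Gaussian least squares with an isotropic quadratic target, we also find the exact limit of training. Global selection stays within a fixed distance of the pool optimum. Group-wise selection that keeps at most half of each batch reproduces the target-only solution **in all but at most three groups**.

## 1 Introduction

Post-training often begins with a handful of examples of the desired behavior and a large pool of loosely related data. Online selection methods combine the two. They score pool examples by the alignment of their gradients with the target gradient and train on the best ones (Ren et al., 2018; Wang et al., 2024). Because the model is never trained on a target example, one may hope that it cannot overfit them.

The Dr. Post-Training framework of Hu et al. (2026) turns this hope into a design principle. Their *Global Subset Update* uses one subset for the whole model, and their *Group-Wise Subset Update* lets each group, such as a layer, choose its own. A one-step analysis places these methods on a bias–variance spectrum between pool-only and target-only training. Empirically, layer-wise selection gains much more than global selection, but it sometimes overfits its sixteen target examples.

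The central claim, that the pool prevents overfitting, has remained unproved. When the target set is reused, the guarantees of Hu et al. concern only the empirical target loss, and they leave the population question open. We answer it for the population loss, with matching upper and lower bounds. Our contributions are the following.

- **Guarantee.** We bound the generalization gap of every selection rule, however it uses the target set, with no dependence on the dimension or the pool size (Theorem 3.3).
- **Sharp threshold.** We show that top-$k$ selection attains the exponent in this bound (Theorem 3.4). Global selection regularizes every strongly convex pool. Group-wise selection is guaranteed to do so only up to a critical condition number.
- **Exact regularizer.** In a Gaussian least-squares model, we prove that top-$k$ training converges to a group-wise clipping of the target-only solution, in which only a bounded number of groups are clipped (Theorem 4.1). This also shows that layer-wise selection reaches targets that no global rule can approach.

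## 2 Related Work

### 2.1 Generalization with Reused Target Data

Hu et al. (2026) and Chen et al. (2026) control the error of one selected update and then sum a descent inequality. Bao et al. (2021) do treat validation reuse, through uniform stability (Hardt et al., 2016). They require differentiable hyperparameters moved by small steps, which excludes subsets chosen afresh at every iteration.

Description-length and information bounds (Dwork et al., 2015; Russo and Zou, 2016) apply to any rule, but they pay a factor $\sqrt T$ over $T$ steps. To remove it, we combine Maurey's sampling argument (Pisier, 1981) with chaining, in the spirit of Asadi et al. (2018).

### 2.2 Non-Affine Gradient Aggregation

Boudou et al. (2026) show that non-affine aggregation can destroy the monotonicity of convex gradients. Kuwaranancharoen and Sundaram (2023) prove convergence of resilient aggregation schemes under restrictions on the condition number. Both global and group-wise top-$k$ selection are non-affine, so a different property is needed to separate them. We use the stability of the trajectory when the chosen subsets are held fixed.

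Steering a model through the choice of clean examples appears in data-ordering attacks (Shumailov et al., 2021). Expected top-$k$ averages are the progress coefficients of evolution strategies (Beyer, 2001).

## 3 The Overfitting Exponent of Data Regularization

### 3.1 Problem Setup

Partition the coordinates of $\theta\in\mathbb R^d$ into $P$ groups, and write $v^{(p)}$ for the part of $v$ in group $p$. Fix $1\le k<n$ and let $\alpha=n/k$. Step $t$ draws a fresh i.i.d. pool batch $z_1,\dots,z_n$, chooses subsets $S_{t,p}\subseteq[n]$ of size $k$, and sets

$$
\theta_{t+1}=\theta_t-\eta_t u_t(\theta_t),\qquad u_t^{(p)}(\theta)=\frac1k\sum_{i\in S_{t,p}}\nabla\ell(\theta;z_i)^{(p)}. \tag{1}
$$

The target set consists of $N$ i.i.d. examples, independent of the pool batches. It has per-example loss $f$, empirical loss $\widehat{\mathcal L}$ and population loss $\mathcal L$.

A *selection rule* may choose the subsets using the whole target set, the current and past batches, and independent randomness. The *top-$k$ rule* keeps in each group the $k$ largest scores $\langle\nabla\ell(\theta_t;z_i)^{(p)},\hat g^{(p)}\rangle$, breaking ties by index. Here $\hat g$ is the gradient on $m$ target examples, and $m=N$ means $\hat g=\nabla\widehat{\mathcal L}(\theta_t)$.

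In this section $\theta_0=0$ and $\eta_t=\eta$, and $\tau=\eta T$ is the training time. We measure how much the improvement on the target set overstates the true improvement:

$$
\operatorname{gap}(\theta)=\big[\widehat{\mathcal L}(0)-\widehat{\mathcal L}(\theta)\big]-\big[\mathcal L(0)-\mathcal L(\theta)\big].
$$

The corresponding gap between gradients can have norm of order $\sqrt{d/N}$ before training starts, so it admits no dimension-free bound.

**Assumption 1 (Pool curvature).** Every pool loss is $C^2$ with $\mu I\preceq\nabla^2\ell\preceq\beta I$, where $-\beta\le\mu<\beta$. Moreover, $\mathbb E\|\nabla\ell(0;z)\|^2\le G^2$.

**Assumption 2 (Target noise).** The losses $f$ and $\mathcal L$ are $C^1$, and for all $\theta$ and $v$,
$$\mathbb E\exp\langle v,\nabla f(\theta;z)-\nabla\mathcal L(\theta)\rangle\le \exp(\sigma^2\|v\|^2/2).$$

We rescale so that $\beta=G=\sigma=1$. To restore units, multiply gaps by $\sigma G/\beta$, and read $\eta$ as $\beta\eta$ and $\mu$ as $\mu/\beta$.

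**Notation.** For an integrable random variable $X$, let $M(X)$ be the expected average of the $k$ largest among $n$ independent copies. We write $\mathbb E_t$ for expectation given the target set and everything before step $t$.

### 3.2 Amplification by Group-Wise Selection

Define the *amplification factor* and the *overfitting exponent* by

$$
\gamma_P=\sup_Y\Big(\sum_{p=1}^P M(Y_p)^2\Big)^{1/2},\qquad \lambda=\frac{(1-\mu)\gamma_P-(1+\mu)}2. \tag{2}
$$

The supremum is over random vectors $Y$ with nonnegative entries in the unit ball of $\mathbb R^P$. All proofs for this section are in Appendix A.

**Proposition 3.1 (Amplification factor).** Let $J(u)=\alpha\Pr[\mathrm{Bin}(n-1,u)\ge n-k]$. Then $\gamma_1=1$, and $1<\gamma_P\le\|J\|_{L^2[0,1]}$ for $P\ge2$. As $P\to\infty$, $\gamma_P\to\|J\|_{L^2[0,1]}$.

**Lemma 3.2 (One-step expansion).** Under Assumption 1, for every selection rule and all $\theta,\theta'$ determined before step $t$,

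$$
\mathbb E_t\langle\theta-\theta',u_t(\theta)-u_t(\theta')\rangle\ge-\lambda\|\theta-\theta'\|^2.
$$

Also, $\|u_t(\theta)-u_t(\theta')\|^2\le\alpha\|\theta-\theta'\|^2$ and $\mathbb E_t\|u_t(0)\|^2\le\alpha$.

> **Intuition:** A convex loss pulls two models together overall, but it can push them apart within one layer. A global subset must accept the whole example. Group-wise subsets can collect the expanding parts of different examples.

### 3.3 Matching Bounds Along the Trajectory

**Theorem 3.3 (Upper bound for every rule).** Under Assumptions 1 and 2, let $0<\varepsilon\le1$ and $\eta\le\varepsilon/(4\alpha)$. For an absolute constant $C$, every selection rule and every $T\ge1$ satisfy

$$
\mathbb E|\operatorname{gap}(\theta_T)|\le\frac{C\alpha}{\varepsilon^2}\,e^{(\lambda+\varepsilon)_+\tau}\,\log^{3/2}(2T)\,\sqrt{\frac{P\log\binom nk}{N}}.
$$

When $\lambda<0$, taking $\varepsilon=-\lambda$ removes the exponential. The number of groups then replaces the dimension, and reuse costs only logarithmic factors.

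The rate $\sqrt{P/N}$ cannot be improved. Take $d=P$, $\ell=\frac12\|\theta\|^2-\langle o,\theta\rangle$ with $o\sim\mathcal N(0,I/P)$, and $f=-\langle\xi,\theta\rangle$ with $\xi\sim\mathcal N(0,I)$. Let $M_0=M(\mathcal N(0,1))>0$. The offsets that top-$k$ selects with $m=N$ have mean $\operatorname{sign}(\bar\xi_p)M_0/\sqrt P$ in group $p$, so
$$\mathbb E\operatorname{gap}(\theta_T)=M_0\big(1-(1-\eta)^T\big)\sqrt{2P/(\pi N)}.$$

**Theorem 3.4 (Top-$k$ attains the exponent).** Suppose $\lambda>0$ and fix $0<\varepsilon<\min\{\lambda,1\}$. There are $c,C>0$, depending only on $(n,k,P,\mu,\varepsilon)$, with the following property. For every group size $D$, there are quadratic pool and target losses on $\mathbb R^{PD}$ that satisfy Assumptions 1 and 2, such that for every $N$:

1. The initial point minimizes $\mathcal L$, and the target-only solution $\hat\theta=\arg\min\widehat{\mathcal L}$ has $\mathbb E\operatorname{gap}(\hat\theta)=D/N$.
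2. If $\tau\ge1$ and $\eta\le ce^{-C\tau}/(DN)$, then with probability at least $1-\varepsilon$ the top-$k$ rule with $m=N$ satisfies
$$
\operatorname{gap}(\theta_T)\ge\min\Big\{\frac{c\,e^{(\lambda-\varepsilon)\tau}}{\sqrt N},\ (1-\varepsilon)\operatorname{gap}(\hat\theta)\Big\}.
$$
3. On this event, if the second term is the smaller, the excess population loss of $\theta_T$ is at least $(1-\varepsilon)^2$ times that of $\hat\theta$.

The step-size condition allows $\log T=O(\tau+\log(DN))$, so the two theorems match in their exponent. For $\lambda>0$, keeping the gap small until time $\tau$ in all dimensions takes $e^{(2\lambda+o(1))\tau}$ target examples, up to powers of $\log T$.

For strongly convex pools and $P\ge2$, the exponent changes sign at the condition number

$$
\frac\beta\mu=\frac{\gamma_P+1}{\gamma_P-1}. \tag{3}
$$

For the values $n=8$ and $k=4$ used by Hu et al., this threshold tends to about $8.34$ as $P$ grows. Table 1 lists the regimes. Its polynomial entry follows from Theorem 3.3 with $\varepsilon=1/(1+\tau)$.

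**Table 1.** Worst-case gap for small steps, omitting constants, logarithms, and $e^{o(\tau)}$ factors in the exponential entries.

| Pool losses | Global ($P=1$) | Group-wise ($P\ge2$) |
|---|---|---|
| Strongly convex, below (3) | $1/\sqrt N$ | $\sqrt{P/N}$ |
| Strongly convex, above (3) | $1/\sqrt N$ | $e^{\lambda\tau}/\sqrt N$ |
| Convex | at most $(1+\tau)^2/\sqrt N$ | $e^{(\gamma_P-1)\tau/2}/\sqrt N$ |
| Smooth, nonconvex | $e^{\tau}/\sqrt N$ | $e^{\gamma_P\tau}/\sqrt N$ |

> **Takeaway:** Below the threshold, selection behaves like fitting $P$ parameters. Above it, selection can overfit as much as target-only training, within a time logarithmic in the dimension.

## 4 The Data-Induced Regularizer in Least Squares

Theorem 3.4 uses a constructed pool. We now show that the regularizer also collapses for a standard one. Proofs are in Appendix B.

### 4.1 The Exact Limit

The *Gaussian pool* has features $x\sim\mathcal N(0,I_d)$ and loss $\frac12(\langle x,\theta\rangle-y)^2$. Its labels are $y=\langle x,\theta_{\rm tr}\rangle+\sigma_0\epsilon$, where $\sigma_0>0$ and $\epsilon$ is an independent standard normal. Translate so that $\theta_{\rm tr}=0$. The initial point is now arbitrary, and the deterministic steps $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

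For jointly Gaussian standard normals $A,B$ with correlation $\varrho$, put $\varphi(\varrho)=M(AB)$. This function is strictly increasing and has a unique zero $-\rho$, where $\rho\in(0,1)$ depends only on $(n,k)$. If $k\le n/2$, then $\rho\ge1/2$ (Appendix B.1).

**Theorem 4.1 (Data regularization is group-wise clipping).** Use the Gaussian pool and the target objective $\widehat{\mathcal L}(\theta)=\frac12\|\theta-v\|^2$, for any $v\in\mathbb R^d$.

1. Let $\chi$ be the unique positive solution of
$$\chi^2=\rho^2\Big(\sigma_0^2+\sum_p\min\{\|v^{(p)}\|,\chi\}^2\Big).$$
Under the top-$k$ rule with $m=N$, almost surely, for every $p$,
$$
\theta_t^{(p)}\longrightarrow\min\big\{1,\chi/\|v^{(p)}\|\big\}\,v^{(p)}.
$$
2. The limit differs from $v$ in fewer than $\rho^{-2}$ groups. If $k\le n/2$, it differs in at most three.
3. If $P=1$, every selection rule satisfies $\limsup_t\|\theta_t\|\le\sigma_0\rho/\sqrt{1-\rho^2}$ almost surely.

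When the groups of $v$ have equal norms, the limit is the projection of $v$ onto a ball around the pool optimum, of radius

$$
\sigma_0\sqrt{\frac{P\rho^2}{1-P\rho^2}}\quad\text{if }P\rho^2<1,\qquad\qquad\infty\quad\text{otherwise}.
$$

A spectrum of regularization strengths therefore exists, but for $k\le n/2$ it ends by $P=4$. More generally, for such $k$, training converges to $v$ itself whenever no group carries more than a quarter of $\|v\|^2$.

This has a benefit and a cost. If $v$ is accurate and far from the pool optimum, layer-wise selection reaches it, while no global rule comes close. If $v$ is sampling noise, layer-wise selection reproduces all of that noise.

### 4.2 Other Pools, Targets and Batch Sizes

The next result drops the quadratic target. Its first part allows non-Gaussian features and arbitrary labels and link functions. Its second part covers $m=1$, the target batch size in the fine-tuning experiments of Hu et al. It describes limits and does not assert that they exist.

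**Proposition 4.2 (Limits of top-$k$ training).** With the step sizes above, the following hold almost surely on the event that $\theta_t$ converges to some $\theta_\infty$.

1. Let $k\le n/2$ and $m=N$, and let $\widehat{\mathcal L}$ be any $C^1$ function. Suppose $\nabla\ell(\theta;z)=r(\theta;z)\,x$ is $L^2$-continuous in $\theta$, with $0<\mathbb Er^2<\infty$. Suppose the feature groups $x^{(p)}$ are centered and pairwise independent, with invertible covariances, and that
$$\mathbb E|\langle x^{(p)},w\rangle|\ge c_x\big(\mathbb E\langle x^{(p)},w\rangle^2\big)^{1/2}\quad\text{for all }p,w.$$
Then $\nabla\widehat{\mathcal L}(\theta_\infty)^{(p)}=0$ for all but at most $16\,\mathbb Er^2/(c_x\mathbb E|r|)^2$ groups, where $r=r(\theta_\infty;z)$.
2. Use the Gaussian pool with $P>\rho^{-2}$ and a linear least-squares target, drawing one target example uniformly at each step. Suppose that in each group the $N$ normalized target feature vectors have Gram matrix $\succeq c_GI$. Then the fraction of target examples that $\theta_\infty$ does not fit exactly is at most
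$$\frac{\alpha^2}{c_G\,\varphi(-P^{-1/2})^2}\cdot\frac{N}{P-1}.$$

> **Takeaway:** A pool holds a layer back only if that layer's features are substantially related to the pool residual. Only a bounded number of independent layers can have this property at once.

## 5 Discussion

### 5.1 Restoring the Regularizer

In the original units, the exponent is $[(\beta-\mu)\gamma_P-(\beta+\mu)]/2$, and weight decay $\omega$ lowers it by exactly $\omega$. For convex pools, any $\omega>0$ puts global selection in the safe regime. For group-wise selection, the worst-case threshold is $\omega=(\gamma_P-1)\beta/2$.

### 5.2 Scope

We analyze plain gradient steps on fresh pool batches, and do not cover AdamW. Theorem 3.3 applies to every target batch size, while the top-$k$ statements in Theorems 3.4 and 4.1 use the full target set.

Our results agree qualitatively with the experiments of Hu et al. On TyDiQA, their layer-wise score of 48.3 is close to the target-only score of 51.1, and their global score is 13.7. We do not claim that our numerical thresholds hold for transformers.

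## 6 Conclusion

A general pool can protect a reused target set from overfitting in any dimension. For global selection, strong convexity suffices. Once groups select separately, the protection ends at a sharp curvature threshold, and in the least-squares model it reaches only a bounded number of groups. Layer-wise selection is strictly more powerful than global selection, and it can need the same safeguards as training directly on the target.

## Appendix A: Omitted Details from Section 3

Write $\operatorname{avg}_S X_i=k^{-1}\sum_{i\in S}X_i$. Since $M(X)=\mathbb E\max_{|S|=k}\operatorname{avg}_SX_i$, the following facts are immediate.

- $M$ is monotone and convex, and $M(aX+b)=aM(X)+b$ for $a\ge0$.
- Every random $k$-subset $S$ satisfies $\mathbb E\operatorname{avg}_SX_i\le M(X)$ and $\mathbb E\operatorname{avg}_S|X_i|\le\alpha\mathbb E|X|$.
- $|M(X)-M(X')|\le\alpha\mathbb E|X-X'|$.
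- Adding independent centered noise cannot decrease $M$, by Jensen's inequality.

### A.1 Proof of Proposition 3.1

For $P=1$ we have $M(Y)\le1$, with equality at $Y\equiv1$.

Suppose each copy of $X$ comes with a uniform variable $U$, and we keep the $k$ copies with the largest $U$. A copy with $U=u$ is kept with probability $J(u)/\alpha$, so the expected kept average is $\mathbb E[J(U)X]$. This is at most $M(X)$, with equality when $X$ is a nondecreasing function of $U$. In particular $\mathbb EJ(U)=1$. The quantile representation and Cauchy–Schwarz give $M(X)\le\|J\|_2\|X\|_2$, and hence $\gamma_P\le\|J\|_2$.

Conversely, take independent uniforms $U_1,\dots,U_P$ and set $Y_p=J(U_p)/(\sum_qJ(U_q)^2)^{1/2}$. Then

$$
\gamma_P\ge P^{-1/2}\sum_p\mathbb E[J(U_p)Y_p]=\mathbb E\Big(\frac1P\sum_pJ(U_p)^2\Big)^{1/2}.
$$

Since $J$ is strictly increasing, for $P\ge2$ this root mean square almost surely exceeds the arithmetic mean, whose expectation is $1$. The right side tends to $\|J\|_2$ by the law of large numbers and bounded convergence. ∎

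### A.2 Proof of Lemma 3.2

Let $e=\theta-\theta'$ and $c_\pm=(1\pm\mu)/2$. Integrating the Hessian gives

$$
\nabla\ell(\theta;z)-\nabla\ell(\theta';z)=c_+e-c_-\|e\|\,y(z),\qquad\|y(z)\|\le1.
$$

With $Y_p=\|y(z)^{(p)}\|$, Cauchy–Schwarz yields

$$
-\mathbb E_t\langle e,u_t(\theta)-u_t(\theta')\rangle\le-c_+\|e\|^2+c_-\|e\|\sum_p\|e^{(p)}\|M(Y_p)\le\lambda\|e\|^2.
$$

Any vectors $g_1,\dots,g_n$ satisfy $\sum_p\|\operatorname{avg}_{S_{t,p}}g_i^{(p)}\|^2\le k^{-1}\sum_i\|g_i\|^2$. Applying this to the gradient differences and to the gradients at $0$ gives the other two bounds. ∎

### A.3 Proof of Theorem 3.3

We replay the run on sparser and sparser random sets of steps, using the original subsets, and chain along the replays. Put $\kappa=(\lambda+\varepsilon)_+$, $\Lambda=\log(2T)$ and $Q=P\log\binom nk$.

**Step 1: Moments.** Suppose $A_t\ge0$ satisfies $A_{t+1}\le(1+\eta(2\lambda+\varepsilon))A_t+\eta be^{2\kappa\eta t}$. Since $2\lambda+\varepsilon\le2\kappa-\varepsilon$, induction gives

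$$
A_t\le e^{(2\kappa-\varepsilon)\eta(t-t_0)}A_{t_0}+(b/\varepsilon)e^{2\kappa\eta t}\qquad(t\ge t_0). \tag{4}
$$

Lemma 3.2 with $\theta'=0$ and Young's inequality give

$$
\mathbb E\|\theta_{t+1}\|^2\le\big(1+2\eta\lambda+\tfrac12\eta\varepsilon+2\alpha\eta^2\big)\mathbb E\|\theta_t\|^2+2\alpha\eta/\varepsilon+2\alpha\eta^2.
$$

Thus (4) applies with $b=4\alpha/\varepsilon$, and

$$
\mathbb E\|\theta_t\|^2\le4\alpha\varepsilon^{-2}e^{2\kappa\eta t},\qquad\mathbb E\|u_t(\theta_t)\|^2\le10\alpha^2\varepsilon^{-2}e^{2\kappa\eta t}. \tag{5}
$$

**Step 2: Replays.** Let $W=\lceil\Lambda/(\varepsilon\eta)\rceil\le2\Lambda/(\varepsilon\eta)$, $t_0=(T-W)_+$ and $h_j=2^j\eta$. Let $j_*$ be the largest integer $j\le\lceil\log_2T\rceil$ with $h_j\le\varepsilon/(2\alpha)$.

For $0\le j\le j_*$ and $t_0\le t<T$, draw coins $\zeta_t^j$ that equal $2^j$ with probability $2^{-j}$ and $0$ otherwise. They are independent of each other and of the original run. Define

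$$
\theta^j_{t_0}=0,\qquad\theta^j_{t+1}=\theta_t^j-\eta\zeta_t^j\,u_t(\theta_t^j).
$$

The error $e_t=\theta_t^j-\theta_t$ is determined before step $t$, and $\zeta_t^j$ has mean $1$ and variance $2^j-1$. By Lemma 3.2,

$$
\mathbb E\|e_{t+1}\|^2\le(1+2\eta\lambda+\alpha\eta^2)\mathbb E\|e_t\|^2+\eta(h_j-\eta)\Big(2\alpha\mathbb E\|e_t\|^2+2\mathbb E\|u_t(\theta_t)\|^2\Big).
$$

Since $2\alpha h_j\le\varepsilon$, (4) and (5) give

$$
\mathbb E\|\theta_T^j-\theta_T\|^2\le\Big(\frac{2\alpha\mathbf 1_{t_0>0}}{\varepsilon^2T}+\frac{20\alpha^2(h_j-\eta)}{\varepsilon^3}\Big)e^{2\kappa\tau}\le\frac{24\alpha^2h_j}{\varepsilon^3}e^{2\kappa\tau}. \tag{6}
$$

The last inequality uses $1/T\le2\eta$ when $t_0>0$.

Let $K_j$ count the nonzero coins at level $j$. Then $\mathbb EK_j\le2\Lambda/(\varepsilon h_j)$. Either $2^{j_*}\ge T$ or $h_{j_*}>\varepsilon/(4\alpha)$, so $\mathbb EK_{j_*}\le8\alpha\Lambda/\varepsilon^2$.

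**Step 3: One link.** For fixed $\vartheta,\vartheta'$, the increment $\operatorname{gap}(\vartheta)-\operatorname{gap}(\vartheta')$ is sub-Gaussian with variance proxy $\|\vartheta-\vartheta'\|^2/N$. This follows from Assumption 2 by integrating along the segment and applying Jensen's inequality.

Now let $(\vartheta,\vartheta')$ be determined by the batches, the coins, and the subsets chosen at $K$ steps, where the coins determine which steps. Condition on all batches and coins, which are independent of the target set. The pair then ranges over a fixed list of at most $e^{KQ}$ possibilities. By a union bound, the expected largest squared normalized increment on this list is at most $(2\log(2e^{KQ})+2)/N$. Cauchy–Schwarz gives

$$
\mathbb E|\operatorname{gap}(\vartheta)-\operatorname{gap}(\vartheta')|\le C\Big(\mathbb E\|\vartheta-\vartheta'\|^2\,(1+\mathbb EK)\,Q/N\Big)^{1/2}. \tag{7}
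$$

**Step 4: Chaining.** Apply (7) along $\theta_T,\theta_T^0,\theta_T^1,\dots,\theta_T^{j_*},0$, using (5) and (6).

- The first link has $K=T$ and mean squared length at most $2\alpha e^{2\kappa\tau}/(\varepsilon^2T)$.
- The link between levels $j$ and $j+1$ has $K\le K_j+K_{j+1}$ and mean squared length at most $C\alpha^2h_je^{2\kappa\tau}/\varepsilon^3$.
- The last link has $K=K_{j_*}$ and mean squared length at most $32\alpha e^{2\kappa\tau}/\varepsilon^2$.

Each link contributes at most $C\alpha\varepsilon^{-2}e^{\kappa\tau}\sqrt{\Lambda Q/N}$. There are $O(\Lambda)$ links, and $\operatorname{gap}(0)=0$. ∎

### A.4 Proof of Theorem 3.4

Constants in this proof depend only on $(n,k,P,\mu,\varepsilon)$.

**Step 1: Construction.** Choose a random unit vector $Y$ with positive entries such that $\gamma'=\|(M(Y_p))_p\|$ satisfies
$$\lambda':=c_-\gamma'-c_+\ge\lambda-\varepsilon/3.$$
To obtain it, take a near-optimizer in (2), add a small constant to every entry, and normalize. Set

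$$
a=(M(Y_p))_p/\gamma',\qquad b=\frac{a+Y}{\|a+Y\|},\qquad H=I-(1-\mu)bb^\top.
$$

Then $a$ is a positive unit vector, and $H$ has spectrum in $\{\mu,1\}$. Since $2b\langle b,a\rangle=a+Y$, we have $-Ha=-c_+a+c_-Y$. Therefore

$$
M\big(-(Ha)_p\big)=\lambda'a_p. \tag{8}
$$

View the parameter as a $P\times D$ matrix $X$ whose rows are the groups. Take $o\sim\mathcal N(0,I_D/D)$ independent of $Y$, and $\xi\sim\mathcal N(0,I_D)$. Define

$$
\ell(X)=\tfrac12\langle X,HX\rangle-\langle X,ao^\top\rangle,\qquad f(X)=\tfrac12\|X-a\xi^\top\|^2.
$$

Both assumptions hold. Write the target sample mean as $\bar\xi=Vw$, with $V>0$ and $\|w\|=1$. Decompose $X=xw^\top+Z$, where $x=Xw$. Then

$$
\mathcal L(X)-\mathcal L(0)=\tfrac12\|X\|^2,\qquad\operatorname{gap}(X)=V\langle a,x\rangle,\qquad\hat\theta=Vaw^\top.
$$

In particular $\operatorname{gap}(\hat\theta)=V^2$, which proves part 1. Part 3 follows from part 2, because $\|X\|\ge\operatorname{gap}(X)/V$.

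Since $NV^2$ is chi-squared with $D$ degrees of freedom, $V\ge c_1\sqrt{D/N}$ with probability at least $1-\varepsilon/2$. Condition on such a target set.

**Step 2: Fluctuations.** Put $A_{ip}=-(H_ix)_p+a_p\langle o_i,w\rangle$. One step adds $\eta\operatorname{avg}_{S_p}A_{ip}$ to $x_p$. The score of example $i$ in group $p$ is

$$
(a_pV-x_p)A_{ip}+\langle(H_iZ)_p,Z_p\rangle-a_p\langle o_i,Z_p\rangle. \tag{9}
$$

Since $Z_p\perp w$, the centered variable $\langle o_i,Z_p\rangle$ is conditionally independent of all other terms in this group's scores. The indicator of $i\in S_p$ is nonincreasing in it. Hence $\mathbb E_t\operatorname{avg}_{S_p}\langle o_i,Z_p\rangle\le0$, and expanding the square gives

$$
\mathbb E_t\|Z_{t+1}\|^2\le(1+C\eta)\|Z_t\|^2+C\eta^2.
$$

So $(1+C\eta)^{-t}(\|Z_t\|^2+\eta)$ is a nonnegative supermartingale that starts at $\eta$.

Let $\Gamma_t=\sum_{s<t}(x_{s+1}-\mathbb E_sx_{s+1})$. The bounds (5) hold conditionally on the target set, so
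$$\mathbb E\|\Gamma_T\|^2\le\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2\le C\eta e^{C\tau}.$$
Set $\delta=c_2/\sqrt{DN}$, with $c_2\le1$ a small constant fixed below. By the maximal inequalities and Markov's inequality,

$$
\max_{t\le T}\|Z_t\|\le\delta,\qquad\max_{t\le T}\|\Gamma_t\|\le\delta,\qquad\max_{t<T}\|x_{t+1}-x_t\|\le\delta \tag{10}
$$

hold except with probability $C\eta e^{C\tau}/\delta^2$. The step-size condition makes this at most $\varepsilon/2$.

**Step 3: Drift.** Let $F_p(x)=M(-(Hx)_p+a_p\langle o,w\rangle)$. Each $F_p$ is $1$-Lipschitz. Since $b\ge0$ and $\eta\le1$, the map $x\mapsto x+\eta F(x)$ preserves the coordinatewise order.

For $\psi\ge0$, (8) and Jensen's inequality give $F_p(\psi a)\ge\lambda'\psi a_p$. Since $-Ha\ge-a$, also $F_p(\psi a)\ge a_p(-\psi+M_0/\sqrt D)$. A convex combination of these two bounds gives, for some $c_0>0$ and $\lambda''=\lambda-2\varepsilon/3$,

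$$
F_p(\psi a)\ge a_p\big(\lambda''\psi+2c_0/\sqrt D\big). \tag{11}
$$

Suppose $\|Z\|\le\delta$ and $x_p\le(1-\varepsilon/2)a_pV$. Dividing (9) by $a_pV-x_p$ shows that group $p$ ranks examples by $A_{ip}$ plus an error of mean absolute value at most $C\delta/V$. Thus

$$
\mathbb E_t\operatorname{avg}_{S_p}A_{ip}\ge F_p(x)-C\delta/V. \tag{12}
$$

We have $\delta/V\le c_2/(c_1D)$. So for small $c_2$, every $p$ satisfies $\delta+C\delta/V\le a_pc_0/\sqrt D$ and $\delta\le\varepsilon a_pV/8$.

**Step 4: Comparison.** Define $\bar x_t=x_t-\Gamma_t$ and

$$
\psi_t=\min\Big\{\frac{c_0\big((1+\eta\lambda'')^t-1\big)}{\lambda''\sqrt D},\ (1-\tfrac34\varepsilon)V\Big\}.
$$

We show by induction that $\bar x_t\ge\psi_ta$ on the event (10). This holds at $t=0$.

If $x_{t,p}>(1-\varepsilon/2)a_pV$, then $\bar x_{t+1,p}\ge x_{t,p}-2\delta\ge\psi_{t+1}a_p$. Otherwise, (12), the Lipschitz bound, order preservation and (11) give

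$$
\bar x_{t+1,p}\ge\bar x_{t,p}+\eta F_p(\bar x_t)-\frac{\eta a_pc_0}{\sqrt D}\ge a_p\Big(\psi_t+\eta\lambda''\psi_t+\frac{\eta c_0}{\sqrt D}\Big)\ge a_p\psi_{t+1}.
$$

Hence $\operatorname{gap}(\theta_T)\ge V(\psi_T-\delta)$. If $\psi_T$ equals its second term, this is at least $(1-\varepsilon)V^2$. Otherwise, $\tau\ge1$ and small $\eta$ give $\psi_T\ge c_3e^{(\lambda-\varepsilon)\tau}/\sqrt D$. Taking $c_2\le c_3/2$ and using $V\ge c_1\sqrt{D/N}$ proves part 2. ∎

## Appendix B: Omitted Details from Section 4

Write $u_t=u_t(\theta_t)$ and $\bar u_t=\mathbb E_tu_t$. We use two standard facts. A martingale converges almost surely on the event that its conditional variances are summable. A nonnegative adapted series converges almost surely on the event that its conditional means are summable.

### B.1 The Constant $\rho$

For independent standard normals $Z,Z'$, the product $AB$ has the law of
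$$X_\varrho=\tfrac12\big[(1+\varrho)Z^2-(1-\varrho)Z'^2\big].$$
This is affine and strictly increasing in $\varrho$, so $\varphi$ is continuous and strictly increasing. Also $\varphi(-1)<0<\varphi(0)$, because $X_{-1}$ is negative and $X_0$ is centered and nonconstant.

If $k\le n/2$, keeping the larger member of each of $k$ disjoint pairs shows that

$$
M(X)\ge\mathbb EX+\tfrac12\mathbb E|X-X'|, \tag{13}
$$

where $X'$ is an independent copy of $X$. The difference $X_\varrho-X_\varrho'$ has the law of $(1+\varrho)Z_1Z_2+(1-\varrho)Z_3Z_4$ for independent standard normals $Z_i$. Its mean absolute value is even and convex in $\varrho$. At $\varrho=0$ the law is standard Laplace, with mean absolute value $1$. Hence $\varphi(\varrho)\ge\varrho+\frac12$, and so $\rho\ge\frac12$.

### B.2 Proof of Theorem 4.1

**Step 1: Drift.** Let $s=s_t=(\sigma_0^2+\|\theta_t\|^2)^{1/2}$. For a unit vector $w$ in group $p$, the variable $\langle\nabla\ell^{(p)},w\rangle$ equals $sAB$, where $A$ and $B$ have correlation $\langle\theta_t^{(p)},w\rangle/s$. So every rule satisfies

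$$
\langle w,\bar u_t^{(p)}\rangle\le s\,\varphi\big(\langle\theta_t^{(p)},w\rangle/s\big),
$$

with equality for top-$k$ when $w$ is the direction of $\hat g^{(p)}$.

Put $V_p=\|v^{(p)}\|$, $D_p=\|\theta_t^{(p)}-v^{(p)}\|$ and $R_p=\|\theta_t^{(p)}\|$. The direction $w$ of $\theta_t^{(p)}-v^{(p)}$ has $\langle\theta_t^{(p)},w\rangle\ge D_p-V_p$, and $|D_p-V_p|\le R_p<s$. Using this direction, and then the direction of $-\theta_t^{(p)}$, gives

$$
\langle\theta_t^{(p)}-v^{(p)},\bar u_t^{(p)}\rangle\ge sD_p\,\varphi\big((D_p-V_p)/s\big)\quad\text{for top-}k, \tag{14}
$$

$$
\langle\theta_t^{(p)},\bar u_t^{(p)}\rangle\ge-sR_p\,\varphi(-R_p/s)\quad\text{for every rule}. \tag{15}
$$

**Step 2: Boundedness.** The function $\Psi=\sum_p(D_p-V_p)_+^2$ is the squared distance to a compact convex set, so its gradient is $2$-Lipschitz. By (14), $\langle\nabla\Psi,\bar u_t\rangle\ge0$. Also $\mathbb E_t\|u_t\|^2\le C(1+\Psi_t)$, where $C$ may depend on the instance. Therefore
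$$\mathbb E_t(1+\Psi_{t+1})\le(1+C\eta_t^2)(1+\Psi_t).$$
By supermartingale convergence, the iterates are almost surely bounded.

**Step 3: An excursion argument.** Fix $c\in\{0,v^{(p)}\}$ and let $y_t=\|\theta_t^{(p)}-c\|$. By boundedness and the two facts above,

$$
y_{t+1}^2=y_t^2-2\eta_t\langle\theta_t^{(p)}-c,\bar u_t^{(p)}\rangle+e_t,
$$

where $\sum_te_t$ converges almost surely. Fix such a sample path and a level $L\ge0$. Suppose that for every $\delta>0$, the inner product is bounded below by a positive constant at all large $t$ with $y_t\ge L+\delta$. We claim that $\limsup y_t\le L$.

Since $\sum\eta_t=\infty$, the sequence falls below $L+\delta$ infinitely often. During a late excursion above this level, $y_t^2$ exceeds $(L+\delta)^2$ by at most one increment plus an oscillation of the tail of $\sum e_t$. Both tend to zero, which proves the claim.

**Step 4: Identification of the limit.** The function

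$$
\Phi(s)=s^{-2}\Big(\sigma_0^2+\sum_p\min\{V_p,\rho s\}^2\Big)
$$

is continuous and decreases strictly from $\infty$ to $0$. Let $s_*$ solve $\Phi(s_*)=1$, so that $\chi=\rho s_*$. With $\mathcal C=\{p:V_p>\chi\}$,

$$
(1-|\mathcal C|\rho^2)\,s_*^2=\sigma_0^2+\sum_{p\notin\mathcal C}V_p^2>0. \tag{16}
$$

Hence $|\mathcal C|<\rho^{-2}$, and part 2 will follow from part 1.

Let $s_-=\liminf s_t$ and $s_+=\limsup s_t$. Apply Step 3 to (14) and (15), using that $\varphi$ is strictly increasing and vanishes at $-\rho$. This gives

$$
\limsup D_p\le(V_p-\rho s_-)_+,\qquad\limsup R_p\le\rho s_+. \tag{17}
$$

The first bound implies $\liminf R_p\ge\min\{V_p,\rho s_-\}$. Summing squares gives $\Phi(s_-)\le1$, so $s_-\ge s_*$. In particular, $\theta_t^{(p)}\to v^{(p)}$ for every $p\notin\mathcal C$.

The second bound now gives $s_+^2\le\sigma_0^2+\sum_{p\notin\mathcal C}V_p^2+|\mathcal C|\rho^2s_+^2$. By (16), $s_+\le s_*$.

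For $p\in\mathcal C$, (17) therefore places every cluster point of $\theta_t^{(p)}$ within $V_p-\chi$ of $v^{(p)}$ and within $\chi$ of $0$. These two balls meet only at $\chi v^{(p)}/V_p$. This proves part 1.

**Step 5: Global rules.** Let $P=1$ and $R_*=\sigma_0\rho/\sqrt{1-\rho^2}$. The right side of (15) is continuous in $\|\theta_t\|$ and positive when $\|\theta_t\|>R_*$. Step 2 with $\Psi=(\|\theta\|-R_*)_+^2$ gives boundedness, and Step 3 with $L=R_*$ gives part 3. ∎

### B.3 Proof of Proposition 4.2

On the event of convergence, $\sum\eta_t(u_t-\bar u_t)$ converges, and hence so does $\sum\eta_t\bar u_t$. Since $\sum\eta_t=\infty$,

$$
\liminf_t\langle w,\bar u_t\rangle\le0\quad\text{for every }w. \tag{18}
$$

**Part 1.** Let $\mathcal C$ be the set of groups with nonzero target gradient at $\theta_\infty$. For $p\in\mathcal C$, let $w_p$ be the positive multiple of that gradient for which $B_p=\langle x^{(p)},w_p\rangle$ has unit variance. By continuity, $\langle w_p,\bar u_t^{(p)}\rangle\to M(rB_p)$, so (18) gives $M(rB_p)\le0$.

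By (13) and $\mathbb E|X-X'|\ge\mathbb E|X|-|\mathbb EX|$, it follows that $\mathbb E|rB_p|\le3|\mathbb E[rB_p]|$. Consequently,

$$
c_x\mathbb E|r|\le\mathbb E|r|\,\mathbb E|B_p|\le3\,|\mathbb E[rB_p]|+\big|\operatorname{Cov}(|r|,|B_p|)\big|.
$$

The variables $B_p$ are orthonormal. The variables $|B_p|-\mathbb E|B_p|$ are orthogonal and have norm at most $1$. Taking Euclidean norms over $p\in\mathcal C$ and applying Bessel's inequality to both families gives $\sqrt{|\mathcal C|}\,c_x\mathbb E|r|\le4(\mathbb Er^2)^{1/2}$.

**Part 2.** Since $\sigma_0>0$, some group $p$ has $R_p\le s/\sqrt P$ for all large $t$. Suppose the sampled target gradient has unit direction $q$ in this group. Let $\varrho=\langle\theta_t^{(p)},q\rangle/s$, and use $\perp$ for components orthogonal to $q$ within the group.

Selection depends only on the normalized pool residuals $A$ and the projections $B=\langle x^{(p)},q\rangle$. With $\tilde A=(A-\varrho B)/\sqrt{1-\varrho^2}$, Gaussian conditioning gives
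$$\mathbb E[x^\perp\mid A,B]=\frac{\tilde A\,\theta_t^\perp}{s\sqrt{1-\varrho^2}}.$$
Since $\mathbb E|A\tilde A|\le1$, the mean update in group $p$ is

$$
s\varphi(\varrho)\,q+e,\qquad\|e\|\le\frac{\alpha R_p}{\sqrt{1-\varrho^2}}\le\frac{\alpha s}{\sqrt{P-1}}.
$$

If the sampled target gradient vanishes, all scores tie. The mean update is then $\theta_t^{(p)}$, which obeys the same bound as $e$.

Suppose $U$ target examples have nonzero residual at $\theta_\infty$. By the Gram condition, there is a vector $w$ in group $p$ with $\|w\|^2\le U/c_G$ whose inner product with each normalized target feature is the sign ($0$ or $\pm1$) of that example's limiting residual. Averaging over the sampled example gives, for all large $t$,

$$
\langle w,\bar u_t^{(p)}\rangle\ge s\left[\frac UN\,\varphi(-P^{-1/2})-\alpha\sqrt{\frac{U}{c_G(P-1)}}\right].
$$

By (18), the bracket is nonpositive. Since $\varphi(-P^{-1/2})>0$, rearranging gives the stated bound on $U/N$. ∎
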